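# How Much of Each Chart Must Be Read? Two Annotation Thresholds for Semi-Supervised Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating a sequential treatment rule from health records often requires outcomes that can only be extracted by chart review. Each outcome also confounds the next treatment, so the inverse probability weight depends on all of them. We ask what can be learned when at most $k$ of a patient's $T$ intermediate outcomes may be read. Suppose the probability of following the rule at stage $t$ depends on the recorded history and the current outcome, and lies in $[a_t,b_t]$. The outcome dynamics are unrestricted. We find two sharp thresholds,

$$\Theta=\sum_{t=1}^T\frac{b_t-a_t}{b_t+a_t},\qquad \Lambda=\sum_{t=1}^T\frac{b_t-a_t}{b_t}.$$

Below $\Theta$, unlimited data can leave the value almost entirely undetermined. Above $\Theta$ it is almost identified, and the transition occurs within a window of order $\Theta^{1/3}$. Between the thresholds, exponentially more charts are needed than under complete review. Above $\Lambda$, the same number suffices up to a constant. The lower bounds cover every adaptive review protocol, and explicit non-adaptive estimators attain both thresholds.

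## 1 Introduction

Electronic health records contain treatments and covariates for many patients, while treatment response is usually documented only in free text. Sonabend-W et al. (2020) proposed semi-supervised $Q$-learning and doubly robust value estimation for this setting. They emphasized that the unlabeled outcome of one stage becomes a feature of the next.

In their data each patient has either every outcome annotated or none, but their two procedures use the labels differently. The $Q$-learning step imputes only single outcomes and products of two. The value estimator imputes the inverse probability weight, which over a longer horizon involves every intermediate outcome at once. This raises the question of whether evaluation without an outcome model requires anyone's chart to be read in full.

Existing theory does not answer it. Inverse weighting for missing data needs a positive probability of a complete record (Robins et al., 1994). Chae et al. (2026) optimize the annotation of trajectory prefixes for off-policy evaluation. They also keep a positive probability of complete annotation, and they leave treatments that depend on unannotated rewards to future work. Lee et al. (2026) express the worst-case ambiguity caused by a fixed coarsening of a single-stage history as a weighted approximation error. Learning from a few coordinates per example was introduced by Ben-David and Dichterman (1998) and is well understood for linear regression (Hazan and Koren, 2012).

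We answer the question when the clinician reacts to the current outcome and the recorded history. With common bounds $[a,b]$ and a fraction $\kappa$ of each chart read, the worst-case behavior as $T\to\infty$ is as follows.

| Fraction read | Charts needed for a fixed small error |
|---|---|
| $\kappa<\frac{b-a}{b+a}$ | No number suffices |
| $\frac{b-a}{b+a}<\kappa<\frac{b-a}{b}$ | Finitely many, but exponentially more than under complete review |
| $\kappa>\frac{b-a}{b}$ | As many as under complete review, up to a constant |

Several ingredients come from elsewhere. Our reduction to polynomial approximation is a weighted form of the duality between bounded indistinguishability and approximate degree (Bogdanov et al., 2016), and it parallels the formula of Lee et al. Evaluating a random subset of the factors in a product is a standard Monte Carlo device (e.g. Maclaurin and Adams, 2014). Truncating a series at a random index follows Orlitsky et al. (2016).

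The main work lies in the approximation problem, which asks for small *relative* error for a product of unequal factors. Aggarwal and Alman (2022) determine optimal degrees for exponentials under additive error. For equal factors, our problem belongs to one-variable weighted approximation (Saff and Totik, 1997), and the location and scale of the first threshold match the edge of the Meixner ensemble (Johansson, 2000). Our proofs are direct and allow arbitrary unequal factors.

Section 2 formalizes the problem and Section 3 describes the estimator. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits. The proofs are in Appendices A and B.

## 2 Problem setup

A trajectory is

$$(O_1,Y_1),A_1,\dots,(O_T,Y_T),A_T,(O_{T+1},Y_{T+1}).$$

Here $A_t\in\{0,1\}$ is a treatment, $Y_t\in[0,1]$ is an outcome, and $O_t$ contains the recorded covariates, including any surrogate for $Y_t$. The recorded history is $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$, and the unlabeled record is $U=H_{T+1}$.

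Fix a rule $d=(d_t(H_t))_{t\le T}$. Let $\mathbb E_d$ denote expectation after the treatment mechanism is replaced by $d$. Under consistency and no unmeasured confounding, this is the counterfactual expectation. Our target is $V=\mathbb E_dY_{T+1}$. Cumulative outcomes are treated in Section 4.3.

**Assumption 1.** The propensity $\pi_t=\mathbb P\{A_t=d_t(H_t)\mid H_t,Y_1,\dots,Y_t\}$ is a function of $(H_t,Y_t)$ with values in $[a_t,b_t]$, where $0<a_t<b_t\le1$.

The restriction to $(H_t,Y_t)$ is automatic in the two-stage setting of Sonabend-W et al., which has one intermediate outcome. Let $\mathcal P$ be the class of all laws satisfying Assumption 1. Write

$$r_t=\frac{a_t}{b_t},\qquad \theta_t=\frac{1-r_t}{1+r_t},\qquad \underline\pi=\prod_t a_t,$$

so that $\Theta=\sum_t\theta_t$, $\Lambda=\sum_t(1-r_t)$ and $\Theta\le\Lambda\le2\Theta$.

We observe the records of $n+N$ independent patients, of whom the first $n$ are available for review. A *protocol of depth $k$* reveals, for each of these $n$ patients, $Y_{T+1}$ and at most $k$ of $Y_1,\dots,Y_T$. It may be randomized, may use everything seen so far, and may return to earlier charts.

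Two laws are *$k$-equivalent* if they give the same distribution to $(U,Y_S,Y_{T+1})$ for every $S\subseteq\{1,\dots,T\}$ with $|S|\le k$. The worst-case identification width is

$$\Delta_k=\sup\{|V(\mathbb P)-V(\mathbb P')|:\ \mathbb P,\mathbb P'\in\mathcal P\text{ are $k$-equivalent}\}.$$

This definition treats the propensities as unknown. For finite samples we give the propensity functions to the analyst. We then let $R_n(k)$ be the infimum of $\sup_{\mathcal P}\mathbb E|\widehat V-V|$ over all $N$, all protocols of depth $k$ and all estimators.

## 3 Value estimation from partially reviewed charts

### 3.1 Traditional inverse probability weighting

Let $D=\prod_t I\{A_t=d_t(H_t)\}$. Define $\xi_t\in[0,1]$ by $a_t/\pi_t=1-(1-r_t)\xi_t$, and put

$$f(z)=\prod_{t=1}^T\{1-(1-r_t)z_t\},\qquad z\in[0,1]^T.$$

Then $1/\prod_t\pi_t=f(\xi)/\underline\pi$. For every bounded function $\varphi$ of the trajectory,

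$$\mathbb E\{Df(\xi)\varphi\}=\underline\pi\,\mathbb E_d\varphi.\tag{1}$$

Taking $\varphi=Y_{T+1}-\frac12$ gives the usual estimator, whose variance is at most $1/(4n\underline\pi)$. Computing $\xi_t$ requires reading $Y_t$, so this estimator has depth $T$.

### 3.2 Weighting at limited depth

**Step I: Sampling.** For each patient, draw a set $S$ that contains stage $t$ with probability $1-r_t$, independently across stages. If $D=1$ and $|S|\le k$, read $Y_S$ and $Y_{T+1}$.

**Step II: Reweighting.** Choose real weights $\gamma(S)$ that vanish for $|S|>k$. Their accuracy is measured by

$$\epsilon(\gamma)=\max_{I\subseteq\{1,\dots,T\}}|\mathbb E\gamma(S\cap I)-1|.$$

Since $\mathbb E|S|=\Lambda$, the choice $\gamma(S)=I(|S|\le k)$ works only above $\Lambda$. Below $\Lambda$ we use signed weights.

Fix integers $L\ge12$ and $m\ge1$ with $k_0=k-m(L-1)\ge0$. Let $J$ be $k_0$ plus a sum of $m$ independent uniform variables on $\{0,\dots,L-1\}$, so that $J\le k$. For a power series $G=\sum_jG_j\zeta^j$, define $\mathcal TG=\mathbb E\sum_{j\le J}G_j$. Given functions $\psi_t$ with $\psi_t(0)=0$ and $\psi_t(1)=1$, set

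$$\gamma(S)=\mathcal T\prod_{t\in S}\psi_t,\qquad\text{so that}\qquad \mathbb E\gamma(S\cap I)=\mathcal T\prod_{t\in I}\{r_t+(1-r_t)\psi_t\}.\tag{2}$$

The choice that reaches the threshold $\Theta$ is

$$\psi_t(\zeta)=\frac{(1+r_t)\zeta}{1+r_t\zeta},\qquad \beta_t(\zeta):=r_t+(1-r_t)\psi_t(\zeta)=\frac{\zeta+r_t}{1+r_t\zeta}.\tag{3}$$

Each $\beta_t$ has modulus one on the unit circle, and $\beta_t'(1)=\theta_t$. Near $\zeta=1$, the product in (2) therefore behaves like a power of $\zeta$ with exponent at most $\Theta$.

**Step III: Estimation.** With $\mathbb P_n$ the average over the $n$ patients, set

$$\widehat V_\gamma=\frac12+\frac1{\underline\pi}\,\mathbb P_n\Big[D\,\gamma(S)\prod_{t\in S}(1-\xi_t)\Big(Y_{T+1}-\frac12\Big)\Big].$$

## 4 Theoretical Results

### 4.1 Identification

Polynomials on $\{0,1\}^T$ are always taken to be multilinear. Define the best relative approximation error

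$$\mathcal E_k=\mathcal E_k(r_1,\dots,r_T)=\min_{\deg p\le k}\ \max_{z\in\{0,1\}^T}\Big|\frac{p(z)}{f(z)}-1\Big|\in[0,1].$$

**Theorem 1 (Exact identification width).** For $k\ge1$ we have $\Delta_k=\mathcal E_k$. For every $k\ge0$, $R_n(k)\ge\mathcal E_k/2$ for all $n$, and $R_n(k)\to\mathcal E_k/2$ as $n\to\infty$.

**Theorem 2 (Identification threshold).** There are universal constants $c,C>0$ such that the following hold whenever $\Theta\ge1$.

(a) If $k\ge\Theta+x\Theta^{1/3}$ with $0\le x\le\Theta^{2/3}$, then $\mathcal E_k\le Ce^{-cx^{3/2}}$.

(b) If $k\le\Theta-x\Theta^{1/3}$ with $0\le x\le\Theta^{1/3}$, then $\mathcal E_k\ge1-Ce^{-cx}$.

(c) Along any sequence of problems with $\Theta\to\infty$ and $\min_tr_t$ bounded away from zero,

$$\mathcal E_k\to0\quad\text{if and only if}\quad (k-\Theta)/\Theta^{1/3}\to+\infty.$$

**Remark 1.**

1) Below the threshold, there are two laws with values near $0$ and $1$ that no protocol can distinguish, even with unlimited labeled and unlabeled patients.

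2) Exact identification fails for every $k<T$, because $\mathcal E_{T-1}=\prod_t\theta_t$. At $k=(1+\delta)\Theta$, however, the width is already exponentially small in $\Theta$.

3) Some restriction on the propensities is necessary. If $\pi_T$ may depend on all earlier outcomes, the width is at least $\theta_T$ even at depth $T-1$. This claim and the formula in 2) are verified after the proof of Theorem 1.

### 4.2 Sample size

Let $n_\varepsilon(k)=\inf\{n:R_n(k)\le\varepsilon\}$ and $\Gamma_k=(\Lambda-k)_+^2/\Lambda$.

**Theorem 3 (Efficiency threshold).** Let $0<\varepsilon<1/16$ and $\min_tr_t\ge\nu>0$. There is $C=C(\varepsilon,\nu)$ such that the following hold whenever $\Theta\ge C$.

(a) If $k\le\Theta-C\Theta^{1/3}$, then $n_\varepsilon(k)=\infty$.

(b) If $k\ge\Theta+C\Theta^{1/3}$, then

$$\frac{e^{\Gamma_k/2}}{256\,\varepsilon^2\,\underline\pi}\ \le\ n_\varepsilon(k)\ \le\ \frac{Ce^{C\Gamma_k}}{\underline\pi}.$$

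The upper bound is attained by an estimator $\widehat V_\gamma$ with weights of the form (2).

**Remark 2.**

1) Complete review has $\Gamma_T=0$ and needs order $1/\underline\pi$ charts. Partial review matches this order exactly when $k\ge\Lambda-O(\sqrt\Lambda)$.

2) We have $\Lambda\le\log(1/\underline\pi)$. So whenever $n$ completely reviewed charts suffice, a comparable number reviewed to depth $O(\log n)$ also suffice, however long the horizon.

### 4.3 Cumulative outcomes and accurate surrogates

In this subsection $a_t=a$ and $b_t=b$ are fixed, and we write $r=r_t$ and $\theta=\theta_t$.

**Proposition 1.** If $T\to\infty$ and $k/T\to\kappa\in(0,1]$, the identification width of $T^{-1}\mathbb E_d\sum_{t=1}^TY_{t+1}$ converges to $(1-\kappa/\theta)_+$.

Thus $k$ annotations per chart determine the mean outcome for about $k/\theta$ stages, and in the worst case for none after that.

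The class $\mathcal P$ allows useless surrogates. Suppose now that $O_t$ contains a surrogate $W_t\in[0,1]$ that is rarely wrong. Its errors may depend arbitrarily on the patient's history.

**Proposition 2.** Let $k\ge1$ and $T\ge2\ell$. Over the laws in $\mathcal P$ with $\#\{t\le T:W_t\ne Y_t\}\le\ell$ almost surely, the identification width of $V$ is $\mathcal E_k(r^2,\dots,r^2)$, with $\ell$ arguments.

By Theorem 2, the threshold becomes $\ell\,(b^2-a^2)/(b^2+a^2)$ and no longer depends on $T$. This is less than one annotation per surrogate error, although the positions of the errors are unknown.

## 5 Numerical illustration

For propensities in $[0.4,0.6]$, the two thresholds are one fifth and one third of the chart.

For a finite example, take $T=104$ weekly visits with propensities in $[0.96,1]$. Then $\Theta\approx2.12$ and $\Lambda=4.16$. With $\gamma(S)=I(|S|\le12)$, the Chernoff bound gives $\epsilon(\gamma)=\mathbb P(|S|\ge13)\le0.0026$. By Lemma 1, reading at most 12 of the 104 intermediate outcomes gives bias at most $0.0013$, with the same variance bound as complete review.

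## 6 Discussion

The amount of each chart that must be read is set by how strongly treatment reacts to the unlabeled outcomes, summed over stages. The cap is per patient: if a positive fraction of charts can be read in full, the value is identified. The results are also worst-case. The hard laws have long-range dependence among outcomes, and a correct outcome model can reduce the required depth.

Three questions remain open here. We have not found the limiting profile of $\mathcal E_k$ inside the $\Theta^{1/3}$ window. Theorem 3 determines the exponent only up to a constant factor. Finally, Theorem 3 takes the propensities as given, and the finite-sample cost of estimating them will depend on the model used.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

*Upper bounds.* Let $p$ attain $\mathcal E_k$. The inequalities $(1-\mathcal E_k)f\le p\le(1+\mathcal E_k)f$ extend from the vertices to $[0,1]^T$ by multilinearity. By (1),

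$$\widetilde V:=\tfrac12+\underline\pi^{-1}\mathbb E\{Dp(\xi)(Y_{T+1}-\tfrac12)\}=\tfrac12+\mathbb E_d\Big\{\frac{p(\xi)}{f(\xi)}(Y_{T+1}-\tfrac12)\Big\},\tag{4}$$

so $|\widetilde V-V|\le\mathcal E_k/2$.

Two $k$-equivalent laws with $k\ge1$ agree on $(H_t,Y_t,A_t)$, so they share a version of each propensity function. Each monomial of $p(\xi)$ depends on $U$ and at most $k$ outcomes. The two laws therefore have the same $\widetilde V$, which gives $\Delta_k\le\mathcal E_k$. Lemma 1 gives $\limsup_nR_n(k)\le\mathcal E_k/2$.

*A family of laws.* For a distribution $Q$ on $\{0,1\}^T$ and a function $h:\{0,1\}^T\to[-1,1]$, define $\mathbb P_{Q,h}\in\mathcal P$ as follows.

- The covariates are constant, and $(Y_1,\dots,Y_T)\sim Q$ regardless of treatment.
- The propensity is $a_t$ when $Y_t=0$ and $b_t$ otherwise.
- Given the past, $Y_{T+1}$ is Bernoulli with mean $\{1+Dh(Y_1,\dots,Y_T)\}/2$.

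Its value is $\frac12+\frac12\sum_zQ(z)h(z)$. Call an event $\{U=u,Y_S=y_S,Y_{T+1}=y\}$ a *cell*. The probability of a cell with $D=0$ does not depend on $h$. Exactly one record has $D=1$, and

$$\mathbb P_{Q,h}(D=1,Y_S=y_S,Y_{T+1}=y)=\frac{\underline\pi}2\sum_{z:z_S=y_S}\frac{Q(z)\{1+(2y-1)h(z)\}}{f(z)}.\tag{5}$$

Given the protocol's random seed, the probability of a transcript is the product over patients of the probabilities of the events revealed about them.

*Lower bounds.* Suppose $\mathcal E_k>0$. It is the $\ell^\infty$ distance from $1$ to the subspace $\{p/f:\deg p\le k\}$. By duality there is a function $\mu$ on $\{0,1\}^T$ with

$$\sum_z|\mu(z)|=1,\qquad\sum_z\mu(z)=\mathcal E_k,\qquad\sum_z\mu(z)\frac{p(z)}{f(z)}=0\quad(\deg p\le k).$$

Take $Q=|\mu|$ and $h=\pm\operatorname{sign}\mu$. The indicator $I(z_S=y_S)$ has degree $|S|$, so the term containing $h$ in (5) vanishes for $|S|\le k$. The two laws are thus $k$-equivalent and give every transcript the same probability. Their values are $(1\pm\mathcal E_k)/2$, which proves both lower bounds. ∎

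For $k=T-1$, the only annihilating functions are multiples of $(-1)^{\sum_t z_t}f(z)$. Hence $\mathcal E_{T-1}=\prod_t\theta_t$. For Remark 1(3), let $\pi_t=a_t$, except that $\pi_T=b_T$ when $\sum_tz_t$ is odd. Then (5) holds with $f=r_T$ on odd vertices and $f=1$ on even ones. The same choice of $\mu$ gives width at least $\theta_T$.

### A.2 Proof of Theorem 2

**(a)** We show $\mathcal E_k\le6e^{-x^{3/2}/40}$, which is trivial for $x<9$. For $x\ge9$, put $w=x\Theta^{1/3}\le\Theta$ and use the weights (2)–(3) with

$$L=\big\lceil24\sqrt{\Theta/w}\,\big\rceil,\qquad m=\lfloor w/L\rfloor.$$

Then $w/L\ge x^{3/2}/25\ge1$ and $k_0\ge\Theta$.

Fix $I$ and let $G=\prod_{t\in I}\beta_t$. On the unit circle $|G|=1$. For $|s|=12/L$ and $\operatorname{Re}s\ge0$, Lemma 3 gives

$$|G(e^s)e^{-k_0s}|\le\exp(216\,\Theta/L^3)\le\exp\{3w/(8L)\}.$$

By Lemma 2 and (2),

$$\epsilon(\gamma)\le2e\cdot\exp\{-5w/(8L)\}\le6e^{-x^{3/2}/40}.\tag{6}$$

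Lemma 1 gives $\mathcal E_k\le\epsilon(\gamma)$, which proves (a).

We also record a bound on these weights. The absolute Taylor coefficients of $\psi_t$ are those of $(1+r_t)\zeta/(1-r_t\zeta)$, which is at most $1$ at $\zeta=1/3$. Only coefficients of order at most $k$ enter $\gamma$, so

$$\|\gamma\|_\infty\le3^k.\tag{7}$$

**(b)** We show $1-\mathcal E_k\le545e^{-x/17}$, which is trivial for $x<37$. Let $p$ attain $\mathcal E_k$ and put $g=p/f$, so that $0\le1-\mathcal E_k\le g\le2$. Let $F$ and $Z$ be as in Lemma 4. Set

$$\rho=\tfrac13\Theta^{-1/3},\quad L=\lceil12/\rho\rceil\le37\Theta^{1/3},\quad m=\lfloor x/37\rfloor,\quad K(\phi)=\Big|\frac1L\sum_{j=0}^{L-1}e^{ij\phi}\Big|^{2m}.$$

Every frequency of $F(\phi)e^{-i\lceil\Theta\rceil\phi}K(\phi)$ is at most $k-\Theta+m(L-1)<0$. Its integral over $[-\pi,\pi]$ therefore vanishes. Draw $\phi$ with density proportional to $K$, and then draw $Z$ given $\phi$. Taking real parts gives

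$$\mathbb E\{g(Z)\cos\Phi\}=0,\qquad\text{where}\quad e^{i\Phi}=e^{-i\lceil\Theta\rceil\phi}\prod_{t:Z_t=0}\beta_t(e^{i\phi}).\tag{8}$$

Let $X=\sum_t\theta_tZ_t$. On the event $\{|\phi|\le\rho,\ X\le\Theta^{1/3}\}$, Lemma 3 lets us take

$$|\Phi|\le|\phi|(1+X)+\Theta|\phi|^3/8<1,$$

so $\cos\Phi\ge1/2$ there. Let $\eta$ be the probability of the complementary event. Then (8) gives $\frac12(1-\mathcal E_k)(1-\eta)\le2\eta$, and hence $1-\mathcal E_k\le5\eta$.

It remains to bound $\eta$. We have $K(\phi)\le\{\pi/(L|\phi|)\}^{2m}$ everywhere. For $|\phi|\le1/L$ we have $K(\phi)\ge\cos^{2m}(1/2)\ge(\pi/4)^{2m}$. Since $L\rho\ge12$,

$$\mathbb P(|\phi|>\rho)\le L\rho\,\{4/(L\rho)\}^{2m}\le12\cdot9^{-m}.$$

For $|\phi|\le\rho$, we have $\mathbb E(X\mid\phi)\le\Theta\rho^2/4=\Theta^{1/3}/36$. Also $\mathbb E(e^X\mid\phi)\le\exp\{(e-1)\mathbb E(X\mid\phi)\}$, because the summands of $X$ are independent and lie in $[0,1]$. Thus

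$$\mathbb P(X>\Theta^{1/3}\mid\phi)\le e^{-0.9\Theta^{1/3}}\le e^{-0.9x}.$$

Adding the two bounds gives $\eta\le109e^{-x/17}$.

**(c)** Sufficiency follows from (a). For necessity, suppose that $\mathcal E_k\to0$ along a subsequence on which $k\le\Theta+x_0\Theta^{1/3}$ for a fixed $x_0$. Since $1-\theta_t^2\ge r_t$, we may pass to a further subsequence on which

$$\sigma:=\Theta^{-1}\sum_t\theta_t(1-\theta_t^2)\to\sigma_0>0.$$

Take $g,F,Z,X$ as in (b), now at the fixed point $\phi=y\Theta^{-1/3}$. By Lemma 3, the argument of $e^{-i\Theta\phi}\prod_{t:Z_t=0}\beta_t(e^{i\phi})$ is

$$-\phi X+\sigma y^3/12+O(|\phi|^3X+\Theta|\phi|^5).$$

Here $\mathbb E(\phi X)=\sigma\Theta\phi\sin^2(\phi/2)\to\sigma_0y^3/4$ and $\operatorname{Var}(\phi X)\le\phi^2\,\mathbb EX\to0$. Since $g\to1$ uniformly,

$$e^{-i\Theta^{2/3}y}F(y\Theta^{-1/3})\longrightarrow e^{-i\sigma_0y^3/6}\qquad\text{for every }y\in\mathbb R.$$

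The functions on the left are bounded by $2$, so they also converge as tempered distributions. By Lemma 4, their Fourier transforms are supported in $(-\infty,x_0]$. The same must hold for the limit. But its Fourier transform is a rescaled Airy function, which is entire and not identically zero. This is a contradiction. ∎

### A.3 Proof of Theorem 3

Part (a) follows from Theorems 1 and 2(b). We prove (b).

*Lower bound.* Let $\lambda=(\Lambda-k)_+/\Lambda$. Let $Q_\lambda$ be the product law with $Q_\lambda(z_t=0)=1/(1-r_t+r_te^\lambda)$. Under this law $\mathbb E\,r_t^{-z_t}=e^\lambda Q_\lambda(z_t=0)$. Therefore, for $|S|\le k$,

$$M_S:=\sum_{z:z_S=0}\frac{Q_\lambda(z)}{f(z)}=\frac{e^{-\lambda|S|}}{\prod_t\{1-(1-r_t)(1-e^{-\lambda})\}}\ge e^{-\lambda k+\Lambda(\lambda-\lambda^2/2)}=e^{\Gamma_k/2}=:M.$$

Take $Q=(\delta_0+Q_\lambda)/2$, where $\delta_0$ is the point mass at $z=0$. Take $h(z)=\eta I(z=0)/\{2Q(0)\}$ with $0<\eta\le1/2$. The laws $\mathbb P_\pm=\mathbb P_{Q,\pm h}$ have values that differ by $\eta/2$. They agree on all cells except those with $D=1$ and $Y_S=0$, where (5) gives the probabilities

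$$\tfrac14\underline\pi\,\{1+M_S\pm(2y-1)\eta\}.$$

The log likelihood ratio of a transcript is a sum of one term for each of the $n$ patients. The unlabeled records contribute nothing. Fix a patient, and condition on the seed and the complete data of everyone else. The protocol then acts on this patient as a deterministic decision tree, which starts from $(U,Y_{T+1})$ and whose leaves are cells.

For each $y\in\{0,1\}$, exactly one leaf has $D=1$, $Y_{T+1}=y$ and only zero answers. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the conditional mean of this patient's term is at most

$$2\cdot\frac{(\underline\pi\eta/2)^2}{\underline\pi M/4}=\frac{2\underline\pi\eta^2}M.$$

Choose $\eta=\frac12\min\{1,\sqrt{M/(n\underline\pi)}\}$. The total divergence is then at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. The two-point bound gives $R_n(k)\ge\eta/8$. Hence $R_n(k)\le\varepsilon<1/16$ forces $n\underline\pi\ge M/(256\varepsilon^2)$.

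*Upper bound.* By Lemma 1, it suffices to find $\gamma$ with $\epsilon(\gamma)\le\varepsilon$ and $\|\gamma\|_\infty\le Ce^{C\Gamma_k}$. For a large constant $C_1=C_1(\varepsilon)$, put

$$\delta=\max\big\{2(\Lambda-k)_+/\Lambda,\ C_1/\sqrt\Lambda\big\}.$$

We may assume $C_1/\sqrt\Lambda\le\nu/8$. If $\delta>\nu/8$, then $k<\Lambda\le(16/\nu)^2\Gamma_k$. In that case (6) and (7), with $x$ a large constant, finish the proof.

Now let $\delta\le\nu/8$, and decrease $k$ to $\lceil(1-\delta/2)\Lambda\rceil\le2\Lambda$. In (2), use the common function

$$\psi(\zeta)=\zeta\{1+\delta v(\zeta)\},\qquad v(\zeta)=\frac{1-\zeta}{1+\tau(1-\zeta)},\qquad\tau=\frac\nu{4\delta}.$$

(I) *On the unit circle.* For $\zeta\neq1$ we have $\operatorname{Re}(1/v)=\tau+\frac12$. Hence $|v|\le1/\tau$ and $|\psi|\le1+4\delta^2/\nu$. Also $|v|\le|1-\zeta|$, which gives $|1-\psi|\ge(1-\delta)|v|$. Therefore

$$|\psi|^2-1=(2\delta\tau+\delta+\delta^2)|v|^2\le\tfrac{41}{64}\nu|v|^2\le r_t|1-\psi|^2,$$

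and consequently

$$|r_t+(1-r_t)\psi|^2=1+(1-r_t)\{|\psi|^2-1-r_t|1-\psi|^2\}\le1.$$

(II) *Near $\zeta=1$.* For $|s|\le\delta$ we have $\tau|1-e^s|\le1/2$. So $\psi(e^s)$ is analytic there. Since $\delta\tau\le1/4$, it equals $1+(1-\delta)s+O(|s|^2)$ with a universal constant. As $\log|1+u|\le\operatorname{Re}u+|u|^2/2$, there is a universal $C_0\ge1$ such that

$$\log|1+\alpha\{\psi(e^s)-1\}|\le\alpha\{(1-\delta)\operatorname{Re}s+C_0|s|^2\},\qquad0\le\alpha\le1.\tag{9}$$

(III) *Truncation.* Take $L=\lceil600C_0/\delta\rceil$ and $m=\lfloor\delta\Lambda/(2L)\rfloor$. For large $C_1$ we have $m\ge1$. Also $12/L\le\delta$ and $k_0\ge(1-\delta)\Lambda$.

By (I) and (9), Lemma 2 applies to $\prod_{t\in I}\{r_t+(1-r_t)\psi\}$ with $B=\exp(144C_0\Lambda/L^2)\le\exp\{\delta\Lambda/(4L)\}$. Thus, for a universal $c>0$ and large $C_1$,

$$\epsilon(\gamma)\le2e\cdot e^{-\delta\Lambda/(4L)}\le6e^{-c\delta^2\Lambda}\le\varepsilon.$$

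Lemma 2 also applies to $\psi^j$ for each $j\le k$, with

$$\log B=\max\{4k\delta^2/\nu,\ (k-k_0)\delta+C_0k\delta^2\}\le C\delta^2\Lambda.$$

Hence $\|\gamma\|_\infty\le3e^{C\delta^2\Lambda}$. Finally, $\delta^2\Lambda\le4\Gamma_k+C_1^2$ for the original $k$. ∎

### A.4 Proof of Proposition 1

Write $\mathcal E_k^{(t)}$ for the error at horizon $t$. Fixing a coordinate shows that it is nondecreasing in $t$. Two $k$-equivalent laws are $(k-1)$-equivalent once truncated at horizon $t$. By Theorem 1, the width is therefore at most $T^{-1}\sum_t\mathcal E_{k-1}^{(t)}$. By Theorem 2(a), its upper limit is at most $(1-\kappa/\theta)_+$.

Conversely, let $\kappa/\theta<u<1$ and $t^*=\lceil uT\rceil$. Take the two laws of Appendix A.1 for horizon $t^*$. Extend them by setting $Y_t=Y_{t^*+1}$ and $\pi_t=a$ for $t>t^*$. They remain $k$-equivalent. Their average values differ by $(T-t^*+1)\mathcal E_k^{(t^*)}/T$, which tends to $1-u$ by Theorem 2(b). Let $u\downarrow\kappa/\theta$. ∎

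### A.5 Proof of Proposition 2

Let $\mathcal E=\mathcal E_k(r^2,\dots,r^2)$. Take an optimal polynomial, change variables to $u_i=r^{2z_i-1}$, rescale, and average over permutations. The result has the form

$$q(u)=\sum_{j\le k}\alpha_je_j(u_1-1,\dots,u_\ell-1),$$

where the $e_j$ are elementary symmetric polynomials. By multilinearity, $q$ approximates $\prod_iu_i$ with relative error at most $\mathcal E$ on $[r,1/r]^\ell$. Extend $q$ to $T$ variables by the same formula.

Given two $k$-equivalent laws, choose common propensity functions with values in $[a,b]$, and put $u_t=\pi_t(H_t,W_t)/\pi_t(H_t,Y_t)$. At most $\ell$ of the $u_t$ differ from $1$. So $q(u_1,\dots,u_T)$ still approximates $\prod_tu_t$ with relative error at most $\mathcal E$. Replacing $p(\xi)/\underline\pi$ by $q(u)/\prod_t\pi_t(H_t,W_t)$ in (4) gives the upper bound.

For the lower bound, let $z\in\{0,1\}^\ell$. Set $W_{2j-1}=0$, $W_{2j}=1$ and $Y_{2j-1}=Y_{2j}=z_j$ for $j\le\ell$. Set $W_t=Y_t=0$ for $2\ell<t\le T$. There are exactly $\ell$ errors. With the propensities of Appendix A.1, $\mathbb P(D=1\mid z)=a^T/\prod_j(r^2)^{z_j}$. Any $k$ outcomes involve at most $k$ coordinates of $z$, so the duality argument of Appendix A.1 gives width at least $\mathcal E$. ∎

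## Appendix B. Technical Lemmas

**Lemma 1.** The estimator $\widehat V_\gamma$ has bias at most $\epsilon(\gamma)/2$ and variance at most $\|\gamma\|_\infty^2/(4n\underline\pi)$. Moreover, $\min_\gamma\epsilon(\gamma)=\mathcal E_k$.

*Proof.* Let $p_\gamma(z)=\mathbb E_S\{\gamma(S)\prod_{t\in S}(1-z_t)\}$. Every set $S$ has positive probability, so these are exactly the polynomials of degree at most $k$. At a vertex whose zero coordinates form the set $I$, independence gives $p_\gamma(z)=f(z)\,\mathbb E\gamma(S\cap I)$. This proves the last claim, and the bias bound follows as in (4).

Since $0\le\xi_t\le1$, the second moment of one summand is at most

$$\frac{\|\gamma\|_\infty^2}{4\underline\pi^2}\,\mathbb E\Big\{D\prod_{t\in S}(1-\xi_t)\Big\}=\frac{\|\gamma\|_\infty^2}{4\underline\pi^2}\,\mathbb E\{Df(\xi)\}=\frac{\|\gamma\|_\infty^2}{4\underline\pi}.\qquad∎$$

**Lemma 2.** Let $\rho=12/L$. Let $\mathcal C$ run from $-i\pi$ to $i\pi$ along the imaginary axis, passing around the origin on the right semicircle of radius $\rho$. Suppose $G$ is analytic near $\{|\zeta|\le1\}\cup\{e^s:|s|\le\rho\}$ and $|G(e^s)e^{-k_0s}|\le B$ on $\mathcal C$. Then $|G(1)-\mathcal TG|\le2Be^{-m}$.

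*Proof.* The curve $e^{\mathcal C}$ encloses $0$ and $1$. Apply the residue theorem to $G(\zeta)\zeta^{-J-1}/(\zeta-1)$ and average over $J$ to obtain

$$G(1)-\mathcal TG=\frac1{2\pi i}\int_{\mathcal C}\frac{G(e^s)e^{-k_0s}}{e^s-1}\Big\{\frac{1-e^{-Ls}}{L(1-e^{-s})}\Big\}^m ds.$$

On $\mathcal C$ we have $|e^s-1|\ge|1-e^{-s}|\ge|s|/2$ and $|1-e^{-Ls}|\le2$. The integrand therefore has modulus at most $(2B/|s|)\{4/(L|s|)\}^m$. The semicircle contributes at most $B3^{-m}$. The two segments together contribute at most $2B3^{-m}/(\pi m)$. ∎

**Lemma 3.** For $|s|\le1$, with a universal implied constant,

$$|\log\beta_t(e^s)-\theta_ts|\le\frac{\theta_t|s|^3}8,\qquad\log\beta_t(e^s)=\theta_ts-\frac{\theta_t(1-\theta_t^2)s^3}{12}+O(\theta_t|s|^5).$$

*Proof.* Differentiation gives

$$\frac d{ds}\log\beta_t(e^s)=\frac{\theta_t}{1+(1-\theta_t^2)\sinh^2(s/2)}.$$

For $|s|\le1$ we have $|\sinh^2(s/2)|\le0.272|s|^2$. The derivative is therefore within $\frac38\theta_t|s|^2$ of $\theta_t$, and it equals $\theta_t-\theta_t(1-\theta_t^2)s^2/4+O(\theta_t|s|^4)$. Integrate from $0$. ∎

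**Lemma 4.** Let $\deg p\le k$. For real $\phi$, let $Z_1,\dots,Z_T$ be independent Bernoulli variables with means $q_t=(1-\theta_t^2)\sin^2(\phi/2)$. Then

$$F(\phi)=\mathbb E\Big\{\frac{p(Z)}{f(Z)}\prod_{t:Z_t=0}\beta_t(e^{i\phi})\Big\}$$

is a finite linear combination of the functions $e^{ij\phi}$ with integer $j\le k$.

*Proof.* Put $\zeta=e^{i\phi}$. Then

$$q_t=-\frac{r_t(\zeta-1)^2}{(1+r_t)^2\zeta},\qquad1-q_t=\frac{(\zeta+r_t)(1+r_t\zeta)}{(1+r_t)^2\zeta}.$$

Hence $F=\sum_zp(z)\prod_{t:z_t=0}u_t\prod_{t:z_t=1}v_t$, where

$$u_t=(1-q_t)\beta_t=\frac{(\zeta+r_t)^2}{(1+r_t)^2\zeta},\qquad v_t=\frac{q_t}{r_t}=-\frac{(\zeta-1)^2}{(1+r_t)^2\zeta}.$$

The highest power of $\zeta$ in $v_t$ is $1$. The sum $u_t+v_t=\{2-(1-r_t)\zeta^{-1}\}/(1+r_t)$ contains no positive power. For a monomial $p=\prod_{t\in S}z_t$ we get $F=\prod_{t\in S}v_t\prod_{t\notin S}(u_t+v_t)$, whose highest power is $|S|$. The claim follows by linearity. ∎
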